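# A Short Proof of the Bias and Variance Approximations for Value Function Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mannor, Simester, Sun, and Tsitsiklis (2007) give formulas for the bias and covariance of the value function of an estimated Markov decision process. The formulas are accurate to $o(1/N)$, where $N$ is the smallest relevant sample size. We derive both from one linear equation and one elementary moment inequality, with no series expansion, differentiation, or concentration bound. The proof allows randomized policies, arbitrarily unequal sample sizes, and rewards that depend on the transition and have only a finite variance. A few further lines improve the error to $O(N^{-2})$, which is best possible.

*Key words*: value function; bias; variance; Bellman equation

## 1. Introduction

The value of a policy in a Markov decision process (MDP) is usually computed by solving Bellman's equation with estimated transition probabilities and rewards. The solution inherits sampling variance from these estimates. It is also biased, because it depends nonlinearly on the transition probabilities. The main result of Mannor et al. (2007, Propositions 4.1 and 4.2 and Corollary 4.1) identifies the leading terms of this bias and variance.

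This paper gives a short, complete proof of that result. We show that the estimation error differs from a linear function of the data by $O(1/N)$ in root mean square. This one bound yields both formulas.

### 1.1. Sources of the Simplification

Three observations shorten the argument. First, the errors in the rewards and in the transitions can be combined into a single vector, the residual of the true value function in the estimated Bellman equation. Their correlation then needs no separate treatment.

Second, the estimated transition matrix is stochastic for every sample. The estimation error is therefore always bounded by a fixed multiple of the residual, and unfavorable samples need no separate treatment either.

Third, the bias is exactly a covariance between the estimated transitions and the estimated values. A linear approximation determines the leading term of a covariance, so the approximation that gives the variance also gives the bias.

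### 1.2. Literature

Mannor et al. (2007), following their conference paper of 2004, expand the inverse of a random matrix in an infinite series. They multiply two such series to obtain the second moment, and evaluate the second-order terms one at a time. Their remainder bound is sketched for the mean and asserted for the second moment. Tang et al. (2021) use a second-order Neumann expansion to approximate the mean squared error of a rescaled estimate to within $O(N^{-3/2})$. That expansion requires a random spectral radius to be less than one, which they show holds with high probability. The delta method for moments (Oehlert 1992) is another possible route. It calls for second derivatives, and its usual hypotheses involve boundedness or higher moments, which are not assumed here.

The ingredients of our proof are classical. The error equation (3) and its contraction bound are standard in work on sample complexity, where they lead to high-probability error bounds (Azar et al. 2012, Agarwal et al. 2020, Pananjady and Wainwright 2021). Writing a bias as an exact covariance is the device that Hartley and Ross (1954) used for ratio estimators. For those estimators, David and Sukhatme (1974) justified the usual moment approximations without assuming that the underlying series converges. The counting argument in Lemma 4.1 comes from the fourth-moment proof of the strong law of large numbers (Billingsley 1995, §6). Our contribution is to show that these ingredients suffice for the whole theorem. We have not seen it proved this way before.

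### 1.3. Overview

We describe the model in §2 and illustrate the method on a two-state chain in §3. The proof of the theorem consists of §4.1 and the short Appendices A and B, and it relies on none of the works cited above. The remaining material is supplementary: §4.2 sharpens the error bound, §5 shows the limits of the result, and §6 concludes.

## 2. A Formal Description of the Model

The MDP has states $1,\dots,m$, finitely many actions, and discount factor $\alpha\in(0,1)$. Taking action $a$ in state $i$ produces a next state $J$ and a reward $r$. The event $J=j$ has probability $P^a_{ij}$, and given this event, $r$ has mean $R^a_{ij}$ and finite variance $V^a_{ij}$. We write $\operatorname{var}^a_i$ and $\operatorname{cov}^a_i$ for variances and covariances of functions of this pair $(J,r)$.

Fix a stationary randomized policy $\pi(a\mid i)$. Its transition matrix, reward vector, and value function are given by

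$$P_{ij}=\sum_a\pi(a\mid i)P^a_{ij},\qquad R_i=\sum_{a,j}\pi(a\mid i)P^a_{ij}R^a_{ij},\qquad Y=XR,$$

where $X=(I-\alpha P)^{-1}$.

The data are independent observations $(J_t,r_t)$, of which a fixed number $N^a_i\ge1$ come from state $i$ and action $a$. Give each of these $N_i^a$ observations the weight $w_t=\pi(a\mid i)/N^a_i$, and let $T_i$ be the set of all observations from state $i$. The estimates are

$$\hat P_{ij}=\sum_{t\in T_i}w_t\mathbf 1\{J_t=j\},\qquad \hat R_i=\sum_{t\in T_i}w_tr_t,\qquad \hat Y=(I-\alpha\hat P)^{-1}\hat R.$$

These agree with the estimates of Mannor et al. (2007, §2). In this form they need no convention about transitions that were never observed.

Let $N=\min\{N^a_i:\pi(a\mid i)>0\}$. The weights lie in $[0,1/N]$ and sum to one over each $T_i$. Hence $\hat P$ is stochastic, and

$$\sum_t w_t^2\le \frac mN,\qquad \sum_t w_t^3\le\frac m{N^2}.\tag{1}$$

For a random scalar or vector $Z$, we write $\|Z\|=(\mathbb E[Z^\top Z])^{1/2}$. The notation $O(\cdot)$ applies entrywise, with constants that may depend on the MDP and the policy but not on the sample sizes $N^a_i$.

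## 3. An Illustration

Suppose that there is one action. A customer in state 1 yields a unit reward and stays with probability $p$. Otherwise the customer moves to state 2, which is absorbing and yields nothing. Each state is observed $N$ times, and $\hat p$ is the observed frequency of staying in state 1. With $x=1/(1-\alpha p)$ and $\zeta=\alpha x(\hat p-p)$, we have

$$Y_1=x,\qquad \hat Y_1=\frac1{1-\alpha\hat p}=\frac{x}{1-\zeta}.$$

The series method writes $\mathbb E[\hat Y_1]$ as $x\sum_k\mathbb E[\zeta^k]$. Take $\alpha=p=3/4$. With probability $4^{-N}$ we observe $\hat p=0$, so that $\zeta=-9/7$. Thus $\mathbb E[\zeta^k]\ge4^{-N}(9/7)^k$ for even $k$, and the series diverges for every $N$. The series that Mannor et al. (2007) write for their remainders are therefore only formal. Throughout, a *remainder* means the difference between a moment and its approximation, which is the role it plays in their statements.

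The divergence is easy to avoid. The error $\Delta_1=\hat Y_1-Y_1$ satisfies, for every sample,

$$\Delta_1=x\zeta+\zeta\Delta_1,\qquad |\Delta_1|\le\frac{|\zeta|}{1-\alpha}.\tag{2}$$

It is thus within $\zeta^2/(1-\alpha)$ of the linear term $x\zeta$. Taking expectations in (2) gives the exact identity $\mathbb E[\Delta_1]=\mathbb E[\zeta\Delta_1]$. Replacing $\Delta_1$ by $x\zeta$ on the right gives the bias approximation $x\mathbb E[\zeta^2]$. The same replacement gives the variance approximation $x^2\mathbb E[\zeta^2]$. The next section justifies these steps for a general MDP.

## 4. Analysis

### 4.1. Approximations for the Bias and the Variance

Let

$$\Delta=\hat Y-Y,\qquad \tilde P=\hat P-P,\qquad \epsilon=\hat R+\alpha\hat PY-Y.$$

Subtracting $Y$ from both sides of $\hat Y=\hat R+\alpha\hat P\hat Y$ gives

$$\Delta=\epsilon+\alpha\hat P\Delta.\tag{3}$$

The entry $\tilde P_{ij}$ is the weighted average of $\mathbf 1\{J_t=j\}$ over $T_i$, minus its mean. Because $Y=R+\alpha PY$, the entry $\epsilon_i$ is the weighted average of $r_t+\alpha Y_{J_t}$ over $T_i$, minus its mean. Every entry $Z$ of $\tilde P$ or $\epsilon$ therefore has the form

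$$Z=\sum_tw_tz_t,\qquad \mathbb E[z_t]=0,\qquad \mathbb E[z_t^2]\le C,\tag{4}$$

where $z_t$ depends only on observation $t$ and $C$ does not depend on the sample sizes. (Set $z_t=0$ outside $T_i$.) By independence and (1), $\|Z\|=O(N^{-1/2})$.

**Lemma 4.1.** *If $Z$ is an entry of $\tilde P$ or $\epsilon$, then $\|\tilde P_{ij}Z\|=O(1/N)$.*

*Proof.* Write $\tilde P_{ij}=\sum_tw_tu_t$ as in (4), and note that $|u_t|\le1$. Then

$$\mathbb E[\tilde P_{ij}^2Z^2]=\sum_{p,q,s,t}w_pw_qw_sw_t\,\mathbb E[u_pu_qz_sz_t].$$

Each expectation on the right is at most $C$ in absolute value, and it vanishes if some index occurs exactly once. In every other term the indices form two equal pairs, in one of three ways. The sum is thus at most $3C(\sum_tw_t^2)^2=O(N^{-2})$. □

**Lemma 4.2.** *We have $\Delta=X\epsilon+\rho$, where $\rho=\alpha X\tilde P\Delta$ satisfies $\|\rho\|=O(1/N)$.*

*Proof.* Equation (3) can be written as $(I-\alpha P)\Delta=\epsilon+\alpha\tilde P\Delta$, which gives the identity. Because $\hat P$ is stochastic, (3) also gives $\max_j|\Delta_j|\le\max_k|\epsilon_k|+\alpha\max_j|\Delta_j|$. Hence

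$$|\tilde P_{ij}\Delta_j|\le\frac1{1-\alpha}\sum_k|\tilde P_{ij}\epsilon_k|,$$

and Lemma 4.1 applies. □

To state the results in their original form, we recall the quantities of Mannor et al. (2007). A subscript $i\cdot$ denotes a row and a subscript $\cdot i$ a column. Put

$$\kappa^a_i=\frac{\pi(a\mid i)^2}{N^a_i},\qquad M^a_i=\operatorname{diag}(P^a_{i\cdot})-(P^a_{i\cdot})^\top P^a_{i\cdot},\qquad g^a_i=(R^a_{i\cdot})^\top+\alpha Y.$$

Define a matrix $Q$, a vector $B$, and a diagonal matrix $W$ by

$$Q_{ij}=\sum_a\kappa^a_i(M^a_iX_{\cdot i})_j,\qquad B_i=\sum_a\kappa^a_iR^a_{i\cdot}M^a_iX_{\cdot i},$$

$$W_{ii}=\sum_a\kappa^a_i\Big[(g^a_i)^\top M^a_ig^a_i+\sum_jP^a_{ij}V^a_{ij}\Big].$$

All three are $O(1/N)$. The next two propositions follow from Lemma 4.2 and the Cauchy–Schwarz inequality, as shown in Appendices A and B.

**Proposition 4.1.** *The mean of the estimated value function is*

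$$\mathbb E[\hat Y]=Y+\alpha^2XQY+\alpha XB+O(N^{-3/2}).$$

**Proposition 4.2.** *Its covariance matrix is*

$$\operatorname{cov}(\hat Y)=XWX^\top+O(N^{-3/2}).$$

Adding $\mathbb E[\hat Y]\mathbb E[\hat Y]^\top$ to the covariance and using $Y=XR$ gives the second moment. The product of the bias with itself is $O(N^{-2})$ and joins the remainder.

**Corollary 4.1.** *We have*

$$\mathbb E[\hat Y\hat Y^\top]=YY^\top+X\big\{\alpha^2(QYR^\top+RY^\top Q^\top)+\alpha(BR^\top+RB^\top)+W\big\}X^\top+O(N^{-3/2}).$$

These three statements are, in order, Proposition 4.1, Corollary 4.1, and Proposition 4.2 of Mannor et al. (2007), with $O(N^{-3/2})$ in place of $o(1/N)$.

Their comparison of bias and standard deviation (their Proposition 4.3) now follows just as in their paper. Suppose that $\sigma_i^2=(XWX^\top)_{ii}$ is positive and that $N/N^a_k\ge c>0$ for all $k$ and $a$. The quantity $\sigma_i^2$ is a linear combination of the $1/N^a_k$ with fixed nonnegative coefficients, not all zero, so $\sigma_i=\Omega(N^{-1/2})$. The bias is $O(1/N)$. Hence $\sigma_i$ exceeds the absolute bias by a factor $\Omega(\sqrt N)$.

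### 4.2. The Size of the Remainders

A second use of Lemma 4.2 improves the error bounds without further assumptions. The proof is in Appendix C.

**Proposition 4.3.** *The remainders in Propositions 4.1 and 4.2 and Corollary 4.1 are $O(N^{-2})$.*

Our proofs use independence only to evaluate expectations of products involving at most four observations. All of the results therefore hold if every four observations are independent.

## 5. Examples

We use the chain of §3 to show that neither the exponent in Proposition 4.3 nor the number four can be improved. Take $p=1/2$, so that $|\zeta|\le h:=\alpha/(2-\alpha)<1$. The approximations to the bias and variance of $\hat Y_1$ are $xh^2/N$ and $x^2h^2/N$.

Suppose only that $\zeta$ is symmetric with $\mathbb E[\zeta^2]=h^2/N$. In the decomposition

$$\hat Y_1=\frac{x}{1-\zeta^2}+\frac{x\zeta}{1-\zeta^2},$$

the second term has mean zero and is uncorrelated with the first. Since $1/(1-\zeta^2)\ge1+\zeta^2$, it follows that

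$$\mathbb E[\hat Y_1]-x-\frac{xh^2}N\ge x\,\mathbb E[\zeta^4],\qquad \operatorname{var}(\hat Y_1)-\frac{x^2h^2}N\ge2x^2\,\mathbb E[\zeta^4].\tag{5}$$

For independent observations, $\mathbb E[\zeta^4]\ge(\mathbb E[\zeta^2])^2=h^4/N^2$. Both remainders are then of exact order $N^{-2}$.

Next let $N\ge4$ be even, and generate the transitions from state 1 by the following standard construction. With probability $1/N$, a single fair coin decides all of them. Otherwise, a uniformly chosen half are stays and the rest are departures. Code the outcomes as signs $\xi_t=\pm1$. By symmetry, a product of one or three signs has mean zero. Also $\mathbb E[(\sum_t\xi_t)^2]=N$, so by exchangeability a product of two distinct signs has mean zero. Any three outcomes are thus independent and fair, and (5) applies. But now $\mathbb E[\zeta^4]=h^4/N$, so neither remainder is $o(1/N)$.

Any proof of the theorem must therefore use more than the joint laws of three observations. Ours does so only in Lemma 4.1.

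## 6. Concluding Remarks

The bias and variance formulas both follow from the bound $\|\hat Y-Y-X\epsilon\|=O(1/N)$. The proof also interprets them in terms of the one-step return $r+\alpha Y_J$. By (9) below, state $i$ contributes variance through the variance of this return. By (7), it contributes bias through the covariance of this return with $X_{Ji}$, the expected discounted number of visits back to $i$ from the next state.

Like the original theorem, these results concern a fixed policy and fixed sample sizes. We have not treated a policy optimized on the same data, or the Bayesian variant in the electronic companion to Mannor et al. (2007).

## Appendix A

**Proof of Proposition 4.1.** Since $\mathbb E[\epsilon]=0$, Lemma 4.2 gives

$$\mathbb E[\Delta]=\alpha X\,\mathbb E[\tilde P\Delta]=\alpha X\,\mathbb E[\tilde PX\epsilon]+\alpha X\,\mathbb E[\tilde P\rho].\tag{6}$$

By the Cauchy–Schwarz inequality, the last term is $O(N^{-1/2})\,O(N^{-1})$.

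It remains to check that $\mathbb E[\tilde PX\epsilon]=B+\alpha QY$. In $(\tilde PX\epsilon)_i=\sum_k(\tilde PX)_{ik}\epsilon_k$, the terms with $k\ne i$ have mean zero, because their centered factors use different observations. The factors $(\tilde PX)_{ii}$ and $\epsilon_i$ are the centered weighted averages over $T_i$ of $X_{J_ti}$ and $r_t+\alpha Y_{J_t}$. Hence

$$\mathbb E[\tilde PX\epsilon]_i=\sum_a\kappa^a_i\operatorname{cov}^a_i(r+\alpha Y_J,\,X_{Ji})=\sum_a\kappa^a_i(g^a_i)^\top M^a_iX_{\cdot i}=B_i+\alpha(QY)_i.\tag{7}$$

The middle equality holds because $r+\alpha Y_J$ has conditional mean $(g^a_i)_J$ given $J$, and $\operatorname{cov}^a_i(u_J,v_J)=u^\top M^a_iv$ for all vectors $u$ and $v$. □

## Appendix B

**Proof of Proposition 4.2.** By Lemma 4.2,

$$\operatorname{cov}(\hat Y)=X\operatorname{cov}(\epsilon)X^\top+X\,\mathbb E[\epsilon\rho^\top]+\mathbb E[\rho\epsilon^\top]X^\top+\operatorname{cov}(\rho).\tag{8}$$

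By the Cauchy–Schwarz inequality, the two middle terms are $O(N^{-3/2})$ and the last is $O(N^{-2})$. The matrix $\operatorname{cov}(\epsilon)$ is diagonal, because different states use different observations. The law of total variance, conditioning on $J$, gives

$$\operatorname{var}(\epsilon_i)=\sum_a\kappa^a_i\operatorname{var}^a_i(r+\alpha Y_J)=W_{ii}.\tag{9}$$

Thus $\operatorname{cov}(\epsilon)=W$. □

## Appendix C

**Proof of Proposition 4.3.** By (6) and (8), it suffices to show that $\mathbb E[Z\rho]=O(N^{-2})$ for every entry $Z$ of $\tilde P$ or $\epsilon$. The claim for Corollary 4.1 then follows as before. Lemma 4.2 gives

$$\mathbb E[Z\rho]=\alpha X\,\mathbb E[Z\tilde PX\epsilon]+\alpha X\,\mathbb E[(Z\tilde P)\rho].$$

The second term is $O(N^{-2})$ by Lemmas 4.1 and 4.2 and the Cauchy–Schwarz inequality. The first is a fixed linear combination of the moments $\mathbb E[Z\tilde P_{ij}\epsilon_k]$. Expand such a moment using (4). Only terms in which all three factors use the same observation $t$ survive. Each of these is at most $Cw_t^3$ in absolute value, because $|u_t|\le1$ in $\tilde P_{ij}=\sum_tw_tu_t$. By (1), their sum is $O(N^{-2})$. □
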